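# The Optimal Output Exponent for Listing Most Preferred Compositions over Hereditary Classes of Importance Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system is assembled from a repository of components, the user wants the feasible compositions that are best under qualitative preferences over many attributes of unequal importance. There may be exponentially many feasible compositions but only a small number $N$ of most preferred valuations. We ask how the cost of listing these valuations must grow with $N$. We use the dominance relation of Santhanam, Basu and Honavar when importance is an interval order, and its standard transitive generalization otherwise. Feasible compositions are accessed through threshold queries. Under worst-case aggregation, a query is one feasibility test on a sub-repository.

We answer the question for every class of importance orders that is closed under deleting attributes. The answer is a new parameter, the *ladder number* $\lambda$ of the class. If $\lambda$ is finite, the valuations can be listed in time $N^{\max(1,\lambda)}$ times a polynomial in the numbers of attributes and aggregated values, whose degree depends on the class. No exponent below $\lambda$ is possible, and if $\lambda$ is infinite, no polynomial bound is possible. Thus polynomial delay is achievable exactly when $\lambda\le 1$. For interval orders of bounded width we also achieve polynomial space.

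The lower bounds are unconditional for queries. They also hold for explicitly given service selection problems, assuming the Strong Exponential Time Hypothesis for finite $\lambda$ and $\mathrm P\ne\mathrm{NP}$ for infinite $\lambda$.

## 1. Introduction

In service composition, system design and team formation, a solution is a collection of components that jointly meets a functional requirement. Santhanam, Basu, and Honavar (2011) gave a formalism for choosing among such *compositions* from qualitative information. The user orders the values of each attribute and states which attributes matter more than others. They proved that the resulting dominance relation is a strict partial order when importance is an interval order.

They also gave four algorithms for finding most preferred compositions, and measured efficiency by counting calls to an underlying functional composition algorithm. Three of the algorithms first generate every feasible composition. The fourth interleaves generation with comparison. It is proved complete when dominance is a weak order, and its worst-case bound is exponential. None of the four guarantees that the work is small when the answer is small. This paper determines when such a guarantee is possible and how strong it can be.

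### 1.1 Illustrative Example

A composite service performs a list of tasks, each by one of several candidate services. Services are graded on $m$ attributes, such as encryption, logging and data residency. On each attribute, the composite receives the worst grade among its parts. It is easy to test whether given minimum grades can be met: discard the services that fall short and check that every task retains a candidate. However, there are exponentially many choices of minimum grades.

Suppose the attributes are divided among stakeholders. Each ranks their own attributes, either strictly or in tiers, with no comparisons inside a tier. Attributes of different stakeholders are incomparable. Table 1 shows the optimal cost of listing the $N$ most preferred grade vectors, up to polynomial factors, as $m$ grows.

| Relative importance | Largest width | Optimal number of tests |
|---|---|---|
| One ranking, tiers of size at most 10 | 10 | $N$ |
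| Three strict rankings | 3 | $N$ |
| Four strict rankings | 4 | $N^2$ |
| Two rankings, tiers of size at most 2 | 4 | $N^2$ |
| Two rankings, tiers of size at most 10 | 20 | $N^2$ |
| No comparisons | $m$ | not polynomial in $N$ |

Table 1: Consequences of Theorem 1. The width is the largest number of pairwise incomparable attributes.

### 1.2 Problem Statement

We are given the preferences and a procedure that tests whether some feasible composition meets given thresholds. The task is to list every non-dominated valuation exactly once. If the procedure also returns a composition, we obtain one composition for each listed valuation. For a class of importance orders, we ask:

- Can the total work be bounded by a polynomial in the size of the preferences and in $N$? If so, what is the least exponent of $N$?
- Can the work between consecutive outputs, called the *delay*, be bounded by a polynomial that does not involve $N$?

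### 1.3 Contributions

1. We define the ladder number $\lambda$ of a class of importance orders. Informally, it counts how many mutually incomparable groups of attributes can simultaneously be far from totally ordered.

2. For finite $\lambda$, we give a sound and complete algorithm whose exponent is $e=\max(1,\lambda)$. It rests on a generation theorem: all non-dominated valuations can be obtained from any one of them by repeatedly applying a polynomial-time operation to $e$ valuations already found.

3. We prove that the exponent $\lambda$ cannot be lowered on any hereditary class. This holds unconditionally for queries, and under standard hypotheses for explicit inputs.

4. For interval orders of bounded width, we obtain polynomial delay and polynomial space. We also classify explicit service selection with summed integer attributes written in unary. Unless $\mathrm P=\mathrm{NP}$, it is output-polynomial on a hereditary class exactly when $\lambda=0$.

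### 1.4 Related Work

The closest results concern Pareto dominance with a fixed number $d\ge2$ of objectives. There, $O(N^{\lfloor d/2\rfloor})$ solver calls suffice (Klamroth, Lacour, & Vanderpooten, 2015). One could compute the Pareto front and then filter it by importance. However, the exponent would grow with the number of attributes, and the front can be exponentially larger than the desired output. In our results the number of attributes is unbounded, and $N$ counts only the desired output. Section 6.3 gives a fuller comparison.

### 1.5 Organization

Section 2 defines dominance and queries. Section 3 introduces the ladder number, states the classification, and proves the combinatorial fact behind it. Section 4 presents the algorithms, with proofs in Appendix A. Section 5 proves the lower bounds. Section 6 discusses limitations and related work.

## 2. Preliminaries

### 2.1 Orders

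Let $\mathcal X$ be a set of $m\ge1$ attributes with a strict partial order $\rhd$, read "more important than". Write $u\unrhd v$ if $u\rhd v$ or $u=v$. The *width* $w$ is the largest size of an antichain.

Put ${\uparrow}a=\{v:v\unrhd a\}$. A set $J$ is an *upper set* if ${\uparrow}a\subseteq J$ for all $a\in J$. An upper set is determined by its minimal elements, so there are at most $(m+1)^w$ upper sets. Two sets are *independent* if they are disjoint and no element of one is comparable with an element of the other.

The order is an *interval order* if it has no two independent two-element chains. Equivalently, the sets
$$U_v=\{u\in\mathcal X:\text{not } v\rhd u\}$$
are totally ordered by inclusion (Fishburn, 1985).

### 2.2 Compositions and Dominance

Each attribute $v$ has a finite set $D_v$ of *aggregated values* with an explicitly given partial order $\ge$, in which larger is better. Let $n\ge2$ bound all $|D_v|$. Every composition has a *valuation* $x\in\prod_v D_v$. Let $\mathcal F$ be the set of valuations of feasible compositions. We call its members *feasible* and assume $\mathcal F\ne\emptyset$. Between valuations, $x\ge y$ is meant coordinatewise.

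**Definition 1** (Dominance). *For an upper set $J$, write $x\succeq_J y$ if for every $v\in J$ with $x_v\not\ge y_v$ there is $u\rhd v$ with $x_u>y_u$. Write $\succeq_d$ for $\succeq_{\mathcal X}$, and $x\succ_d y$ if $x\succeq_d y$ and $x\ne y$.*

This is the usual prioritized combination of preferences (Grosof, 1991; Andréka, Ryan, & Schobbens, 2002). Clearly $x\ge y$ implies $x\succeq_d y$, which implies $x\succeq_J y$. Call $v$ a *leading difference* of $x$ and $y$ if $x_v\ne y_v$ and $x_u=y_u$ for all $u\rhd v$.

**Proposition 1.**

*(a) $x\succeq_J y$ if and only if $x_v>y_v$ at every leading difference $v\in J$.*

*(b) $\succeq_J$ is transitive, and $\succeq_d$ is a partial order.*

*(c) If $\rhd$ is an interval order, then $x\succ_d y$ if and only if there is a witness $v$, meaning that $x_v>y_v$ and $x\ge y$ on $U_v$.*

*Proof.* (a) No attribute above a leading difference favors $x$, so the condition is necessary. It is sufficient because every difference in $J$ is at or below a leading difference in $J$.

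(b) Suppose $x\succeq_J y\succeq_J z$ and $x_v\not\ge z_v$ with $v\in J$. Choose a maximal $u\unrhd v$ at which $x,y,z$ are not all equal. By (a), $x_u\ge y_u\ge z_u$, and one inequality is strict. Hence $x_u>z_u$ and $u\ne v$. Antisymmetry of $\succeq_d$ follows from (a).

(c) A witness gives dominance directly. Conversely, among the attributes with $x_v>y_v$, choose one with $U_v$ smallest. If $x_t\not\ge y_t$, then some $u\rhd t$ has $x_u>y_u$. Thus $t\notin U_u\supseteq U_v$. □

By (c), for interval orders $\succ_d$ is exactly the dominance relation of Santhanam et al. (2011, Definition 11). For other orders their witness rule can be intransitive.

Let $\Psi$ be the set of $\succ_d$-maximal members of $\mathcal F$, and let $N=|\Psi|$.

### 2.3 Access to the Feasible Compositions

**Definition 2** (Query). *A query is a conjunction of requirements $x_v\ge d$ with $d\in D_v$. Its answer says whether some $x\in\mathcal F$ satisfies them all.*

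Answering a query counts as one step. Our algorithms use nothing else about the compositional system, so they allow any aggregation functions and any partial orders on aggregated values.

The main case is *worst-case aggregation*. Each component has a value in a partially ordered set. The aggregated value of a composition is its *worst frontier*, the set of minimal values among its components. We compare frontiers by the order of Smyth (1978): $A\ge B$ if every member of $A$ is at least as good as some member of $B$.

A composition then meets the threshold $B$ exactly when each of its components has a value at least as good as some member of $B$. So **a query is one feasibility test on the repository with the failing components deleted**. If the component values have bounded width, the number of frontiers is polynomial in the number of values.

**Remark.** For totally ordered values, this is aggregation by the minimum, and it agrees with the frontier comparison of Santhanam et al. (2011, Definition 8). For partially ordered values the two comparisons differ, and their formalism permits either. Our upper bounds hold for their comparison too, but we do not claim that a query then reduces to one feasibility test.

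## 3. The Ladder Number

### 3.1 Definition and Basic Properties

Incomparability can arise between two attributes or between two values of one attribute. We record both sources.

**Definition 3** (Scheme). *A scheme $P$ is an importance order in which each attribute is labeled total or partial. In an instance over $P$, the aggregated values of each total attribute must be totally ordered. A class of schemes is hereditary if it is closed under isomorphism and deletion of attributes.*

A class of importance orders with totally ordered values is the special case in which every label is total.

**Definition 4** (Ladder Number). *A rung is either a pair of incomparable attributes or a single partial attribute. For $\ell\ge1$, let $\lambda_\ell(P)$ be the largest number of pairwise independent sets of attributes that each contain $\ell$ disjoint rungs. The ladder number of a class $\mathcal P$ is*
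$$\lambda(\mathcal P)=\min_{\ell\ge1}\ \sup_{P\in\mathcal P}\lambda_\ell(P).$$

**Proposition 2.**

*(a) $\lambda_\ell(P)\le w$. If all attributes are total, then $\lambda_\ell(P)\le\lfloor w/2\rfloor$.*

*(b) $w<2\ell(\lambda_\ell(P)+1)$. Hence $\lambda(\mathcal P)$ is finite exactly when $\mathcal P$ has bounded width.*

*(c) If $\rhd$ is an interval order, then $\lambda_{w+1}(P)\le1$.*

*(d) A set without $\ell$ disjoint rungs becomes a chain of total attributes after deleting at most $2(\ell-1)$ attributes.*

*Proof.* For (a), one rung from each independent set gives an antichain. For (b), an antichain of size $2\ell j$ splits into $j$ independent sets with $\ell$ rungs each. For (c), a set with more than $w$ elements contains a two-element chain, and two such chains cannot be independent. For (d), delete a maximal family of disjoint rungs. □

***Example.*** Take all attributes to be total. Unions of at most $d$ independent chains have ladder number $\lfloor d/2\rfloor$: pair up the chains, and use (a). Now take unions of at most $d$ independent rankings with tiers of size at most $t$, where $t\ge2$. Each ranking can contain arbitrarily many disjoint rungs, so $\lambda\ge d$. Any set of more than $dt$ attributes contains a two-element chain, and two independent such chains cannot lie in one ranking. Thus $\lambda=d$, whatever the value of $t$. These facts give the finite exponents in Table 1. ⋄

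### 3.2 The Classification

**Theorem 1** (Optimal Exponent). *Let $\mathcal P$ be a hereditary class of schemes with ladder number $\lambda$. Consider listing $\Psi$ on instances over $\mathcal P$.*

1. *If $\lambda$ is finite, a deterministic algorithm uses time and queries at most $(mn)^cN^{\max(1,\lambda)}$, where $c$ depends only on $\mathcal P$. It has polynomial delay if $\lambda\le1$, and polynomial total time if $\lambda=0$.*
2. *If $1\le\lambda<\infty$ and $0<\varepsilon\le1$, no algorithm uses only $(mn)^{O(1)}N^{\lambda-\varepsilon}$ queries.*
3. *If $\lambda=\infty$, no algorithm uses only $(mnN)^{O(1)}$ queries.*

*In particular, polynomial delay is possible if and only if $\lambda\le1$. The lower bounds hold under worst-case aggregation with $n\le4$. They also hold for the expected number of queries of randomized algorithms with error probability at most $1/3$.*

Part 1 is proved in Section 4.3, and parts 2 and 3 in Section 5.3.

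### 3.3 Ordering a Family of Upper Sets

The algorithm will reconstruct an unknown valuation on a union of upper sets, one set at a time. The next proposition shows that, after the first $e$ sets and apart from a bounded number of attributes, each set adds only a chain.

**Proposition 3** (Ordering). *Suppose $\lambda_\ell(P)\le e$. Let $S$ be an antichain and $J=\bigcup_{a\in S}{\uparrow}a$. For each $a\in S$, let $B_a$ be an upper set with ${\uparrow}a\subseteq B_a\subseteq J$. Then there are distinct $a_1,\dots,a_r\in S$, with $r\ge0$, and a set $Z$ such that:*

1. *$S\subseteq Z\subseteq J$ and $|Z|\le3w\ell$;*
2. *$J=Z\cup B_{a_1}\cup\dots\cup B_{a_r}$;*
3. *for each $j>e$, the set*
$$K_j=B_{a_j}\setminus(Z\cup B_{a_1}\cup\dots\cup B_{a_{j-1}})$$
*is a possibly empty chain of total attributes, all more important than $a_j$.*

*Proof.* Start with $Z=S$ and $T=S$. We delete elements of $T$ in two phases.

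*Phase 1.* For $a\in T$, put
$$E_a={\uparrow}a\setminus\bigcup_{b\in T\setminus\{a\}}{\uparrow}b.$$
While some $E_a$ has fewer than $\ell$ elements, add $E_a$ to $Z$, delete $a$ from $T$, and recompute these sets.

Let $S'$ be the resulting set $T$, and let $J'=\bigcup_{a\in S'}{\uparrow}a$. Then $J\setminus J'\subseteq Z$. From now on the sets $E_a$, for $a\in S'$, are fixed. Each has at least $\ell$ elements, and
$$E_a\text{ is independent of }J'\setminus{\uparrow}a. \tag{1}$$
Indeed, everything above an element of $E_a$ lies in ${\uparrow}a$. An element of $J'\setminus{\uparrow}a$ lies in ${\uparrow}b$ for some $b\in S'\setminus\{a\}$. Everything above it also lies in ${\uparrow}b$, and hence outside $E_a$.

*Phase 2.* While $|T|>e$, define for $a\in T$
$$R_a=(B_a\cap J')\setminus\bigcup_{b\in T\setminus\{a\}}B_b,\qquad G_a=E_a\cup R_a.$$
The sets $G_a$ are pairwise independent. To see this, let $a\ne b$. Since $G_b\subseteq J'\setminus{\uparrow}a$, statement (1) makes $E_a$ independent of $G_b$. Likewise $E_b$ is independent of $G_a$. Finally, $R_a\subseteq B_a\setminus B_b$ and $R_b\subseteq B_b\setminus B_a$ are independent because $B_a$ and $B_b$ are upper sets.

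As $|T|>\lambda_\ell(P)$, some $G_a$ does not contain $\ell$ disjoint rungs. Fix this $a$.

- By Proposition 2(d), deleting at most $2(\ell-1)$ attributes makes $G_a$ a chain of total attributes.
- By (1), every element of $R_a\setminus{\uparrow}a$ forms a rung with every element of $E_a$. Since $|E_a|\ge\ell$, it follows that $|R_a\setminus{\uparrow}a|\le\ell-1$.

Add both of these small sets to $Z$. Give $a$ the index $|T|$ and delete it from $T$.

When the phase ends, give the remaining elements of $T$ the indices $1,\dots,|T|$, and put $r=|S'|$. Each element of $S$ accounts for at most $1+3(\ell-1)$ elements of $Z$, which proves item 1. Item 2 holds because the sets $B_a$ with $a\in S'$ cover $J'$.

When $a_j$ was deleted in Phase 2, the other elements of $T$ were $a_1,\dots,a_{j-1}$. Hence $K_j\subseteq R_{a_j}\setminus Z$, with $R_{a_j}$ taken at that moment. This set is a chain of total attributes inside ${\uparrow}a_j$, and it omits $a_j$ because $a_j\in Z$. This proves item 3. □

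## 4. Algorithms for Computing the Most Preferred Compositions

### 4.1 Interval Orders

For interval orders, backtracking suffices. Number the attributes so that $U_1\subseteq\dots\subseteq U_m$. Since $j\in U_j$, we have $\{1,\dots,i\}\subseteq U_i$.

**Definition 5** (Viable Prefix). *An assignment to attributes $1,\dots,i$ is viable if it extends to an assignment $p$ on $U_i$ such that:*

*(V1) some feasible $x$ has $x\ge p$ on $U_i$;*

*(V2) for each $j\le i$, no feasible $x$ has both $x\ge p$ on $U_j$ and $x_j>p_j$.*

---
**Algorithm 1** ExtendPrefix$(d_1,\dots,d_i)$, first called on the empty prefix

1. If $i=m$, output $(d_1,\dots,d_m)$ and return.
2. For each $d\in D_{i+1}$ such that $(d_1,\dots,d_i,d)$ is viable, call ExtendPrefix$(d_1,\dots,d_i,d)$.
---

**Theorem 2** (Interval Orders). *If $\rhd$ is an interval order of width $w$, Algorithm 1 lists $\Psi$ with $O(m^2n^{w+1})$ queries between outputs. Its delay is $n^w(mn)^{O(1)}$ and its space is $(mn)^{O(1)}$ (see Appendix A for a proof).*

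Together with Theorem 1, this gives a dichotomy for hereditary classes of interval orders. Bounded width allows polynomial delay and space. Unbounded width allows no output-polynomial algorithm.

### 4.2 Generating New Solutions from Known Ones

We now allow any importance order. Fix a linear extension of $\rhd$, listing more important attributes first. We use two subroutines.

**Lex.** Let $\Phi\ne\emptyset$ be the set of feasible valuations that satisfy at least one of $q$ given queries. Let $v_1,\dots,v_m$ be any ordering of the attributes. For $j=1,\dots,m$, choose $z_{v_j}$ to be a maximal value for which some $x\in\Phi$ has $x\ge z$ on $v_1,\dots,v_j$. This takes at most $qmn$ queries.

**Lift.** For feasible $z$, apply Lex to $\{x\in\mathcal F:x\succeq_d z\}$, using the fixed linear extension.

**Proposition 4.**

*(a) The output $z$ of Lex lies in $\Phi$. No $x\in\Phi$ agrees with $z$ on $v_1,\dots,v_{j-1}$ and has $x_{v_j}>z_{v_j}$.*

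*(b) Lift can be carried out in time $(mn)^{O(w)}$. It returns a member of $\Psi$ with $\mathrm{Lift}(z)\succeq_d z$ (see Appendix A for a proof).*

Fix $e,\ell\ge1$ with $\lambda_\ell(P)\le e$. A *plan* specifies how to copy parts of $e$ known valuations, set a few further values, and fill in the rest by optimization.

**Definition 6** (Plan). *A plan consists of:*

- *upper sets $A_1,\dots,A_e$, possibly empty;*
- *an assignment $\sigma$ to a set $Z$ of at most $3w\ell$ attributes;*
- *a sequence of at most $w$ steps $(A,\tau)$, where $A$ is an upper set and $\tau$ assigns values to at most $w$ attributes.*

---
**Algorithm 2** Execute$(\text{plan},x^1,\dots,x^e)$

1. Initialize a partial assignment $\eta$ to $\sigma$. For $j=1,\dots,e$, copy $x^j$ to $\eta$ on the still unassigned attributes of $A_j$.
2. For each step $(A,\tau)$, in order:
   - (a) Let $K$ be the set of unassigned attributes of $A$.
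   - (b) Form the query "$x\ge\eta$ on $A\setminus K$, and $x\ge\tau$ on the domain of $\tau$". If its answer is no, stop.
   - (c) Compute $z$ by Lex for this query. Order the attributes with $K$ first, arranged by the fixed linear extension.
   - (d) Report $\mathrm{Lift}(z)$, and copy $z$ to $\eta$ on $K$.
3. Form the query "$x\ge\eta$ on the domain of $\eta$". If its answer is yes, compute $z$ by Lex and report $\mathrm{Lift}(z)$.
---

Every reported valuation lies in $\Psi$. The central fact is that plans miss nothing.

**Theorem 3** (Generation). *Suppose $e,\ell\ge1$ and $\lambda_\ell(P)\le e$. If $\mathcal Y$ is a nonempty proper subset of $\Psi$, then some plan, executed on some tuple in $\mathcal Y^e$, reports a valuation outside $\mathcal Y$ (see Appendix A for a proof).*

### 4.3 A Sound and Complete Algorithm

---
**Algorithm 3** GenerateAll$(e,\ell)$

1. Compute a feasible $z$ by Lex for the empty query. Start a list with $x^1=\mathrm{Lift}(z)$.
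2. For $k=1,2,\dots$, as long as the list has a $k$th entry $x^k$:
   - (a) Output $x^k$.
   - (b) Execute every plan on every tuple in $\{x^1,\dots,x^k\}^e$ that contains $x^k$.
   - (c) Append each reported valuation that is not already in the list.
---

**Theorem 4** (Soundness, Completeness and Delay). *Suppose $e,\ell\ge1$ and $\lambda_\ell(P)\le e$. Then Algorithm 3 lists $\Psi$. There is a bound $M=(mn)^{O(w(w+e+\ell))}$ such that the first output takes time at most $M$, and the time from the $k$th output to the next output or to termination is at most $Mk^{e-1}$ (see Appendix A for a proof).*

This proves Theorem 1(1). Take $e=\max(1,\lambda)$ and an $\ell$ attaining the minimum in Definition 4. By Proposition 2(b), $w$ is bounded on $\mathcal P$, so $M$ is polynomial. If $\lambda=0$, all but at most $2(\ell-1)$ attributes form a chain of total attributes. Two valuations that agree outside this chain are comparable, so $N\le n^{2\ell}$.

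Theorem 4 also covers numerical attributes with exponentially many values.

**Corollary 1.** *Suppose all aggregated values are integers in $[0,2^b)$ with the usual order, and $\rhd$ has width $w$. Then $\Psi$ can be listed with time and queries at most $(2mb)^{O(w^2)}N^{\max(1,\lfloor w/2\rfloor)}$ (see Appendix A for a proof).*

## 5. Complexity

### 5.1 Unavoidable Schemes

Until Section 5.5 we use worst-case aggregation with very small domains. A total attribute has values $1>0$, and we call it a *bit*. A partial attribute has component values $\top,p,q$, where $\top$ is best and $p,q$ are incomparable. Its four frontiers are ordered like $\{0,1\}^2$, so we treat it as two bits, "no component has $p$" and "no component has $q$".

The two bits of a partial attribute are incomparable, and they inherit its importance relations to all other bits. By Proposition 1(a), dominance between valuations equals dominance between their bit vectors. Every query is equivalent to $x\ge t$ for a bit vector $t$.

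For each bit $b$, the repository contains a component $W_b$ whose only zero is at $b$. Thus the zeros of a composition identify its components.

A *ladder of length $\ell$* consists of $2\ell$ distinct bits with
$$u_1\rhd\dots\rhd u_\ell,\qquad v_1\rhd\dots\rhd v_\ell,$$
where $u_i$ and $v_i$ are incomparable for each $i$. We call $\{u_i,v_i\}$ its $i$th rung. By transitivity, any bit of the ladder that is more important than $u_i$ or $v_i$ lies in an earlier rung.

**Proposition 5.** *Let $\mathcal P$ be hereditary.*

*(a) If $\lambda(\mathcal P)=\infty$, then for every $\ell$ some member of $\mathcal P$ has exactly $2\ell$ bits, pairwise incomparable.*

*(b) If $1\le e=\lambda(\mathcal P)<\infty$, then for every $\ell$ the bits of some member form exactly $e$ independent ladders of length $\ell$.*

*For fixed $\mathcal P$, these schemes can be constructed in time polynomial in $\ell$.*

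*Proof.* (a) The width is unbounded. By heredity, $\mathcal P$ contains all antichains of total attributes or all antichains of partial attributes.

(b) Let $w$ bound the width. By heredity, it suffices to treat $\ell>w$. Choose a member with $e$ independent sets, each having a very large number of disjoint rungs. If a two-attribute rung contains a partial attribute, shrink it to that attribute. Each rung now consists of two incomparable bits $u_i,v_i$.

By Ramsey's theorem, each set contains $\ell$ rungs of the same kind for which the relations among $u_i,v_i,u_j,v_j$ are the same for all $i<j$. Delete all other attributes. The $u_i$ belong to more than $w$ distinct attributes, so they are not an antichain. They therefore form a chain that is monotone in $i$, and so do the $v_i$. Reverse the numbering if needed so that $u_1\rhd\dots\rhd u_\ell$.

If the $v_i$ run in the same direction, we have a ladder. Otherwise, for $i<j$, each of
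$$u_i\rhd v_j,\qquad v_j\rhd u_i,\qquad u_j\rhd v_i,\qquad v_i\rhd u_j$$
would give a comparison inside a rung by transitivity. So the two chains are independent, and renumbering the $v_i$ in reverse gives a ladder.

Each ladder obtained is determined by its length and one of finitely many types. The type records the kind of rung, whether $u_i\rhd v_j$ for $i<j$, and whether $v_i\rhd u_j$ for $i<j$. Some $e$-tuple of types occurs for infinitely many $\ell$, and hence, by heredity, for all $\ell$. This fixed tuple gives the construction. □

### 5.2 Hiding a Solution

**Definition 7** (Trap). *Fix $s\ge1$ disjoint pairs of bits. A target is a vector with exactly one zero in each pair and ones elsewhere. A set $\mathcal Y$ of bit vectors is an $s$-trap if every target $y$ satisfies:*

*(T1) no $x\in\mathcal Y$ has $x\succeq_d y$;*

*(T2) for every $z\le y$ with $z\ne y$, some $x\in\mathcal Y$ has $x\succeq_d z$.*

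**Proposition 6.** *An antichain of $2\ell$ bits has an $\ell$-trap of size $\ell$. For $\ell\ge2$, a union of $e$ independent ladders of length $\ell$ has an $e(\ell-1)$-trap of size $e2^\ell$.*

*Proof.* In an antichain, dominance is coordinatewise. Pair up the bits, and let $\mathcal Y$ consist of the $\ell$ vectors whose zeros are exactly one pair. A target has no pair of zeros, while every vector strictly below a target has one.

For ladders, use the first $\ell-1$ rungs of each ladder as the pairs. Let $\mathcal Y$ consist of the vectors that have exactly one zero in each of the $\ell$ rungs of one ladder, and ones on all other ladders.

To prove (T1), take $x\in\mathcal Y$ and consider the ladder that carries its zeros. A target $y$ differs from $x$ on the last rung of that ladder. On the first rung where they differ, some bit is $1$ in $y$ and $0$ in $x$. This bit is a leading difference, so $x\not\succeq_d y$.

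To prove (T2), choose a bit that is $1$ in $y$ and $0$ in $z$. By symmetry, say it is $u_i$ in some ladder. Let $x$ agree with $y$ on this ladder except that $x_{u_\ell}=0$, and let $x$ be $1$ on the other ladders. Then $x\in\mathcal Y$, and $x\ge z$ except possibly at $u_\ell$. If $i=\ell$, there is no exception. If $i<\ell$, then $x_{u_i}>z_{u_i}$ and $u_i\rhd u_\ell$. In both cases $x\succeq_d z$. □

### 5.3 Query Lower Bounds

*Proof of Theorem 1(2) and (3).* Let $\mathcal Y$ be an $s$-trap from Proposition 6. For each target $y$, put
$$\mathcal F_0=\{z:x\succeq_d z\text{ for some }x\in\mathcal Y\},\qquad \mathcal F_y=\mathcal F_0\cup\{y\}.$$
Each of these sets is realized by declaring a set of components feasible exactly when its valuation belongs to it.

The non-dominated members of $\mathcal F_0$ lie in $\mathcal Y$. By (T1), $y\notin\mathcal F_0$ and $y$ is non-dominated in $\mathcal F_y$. So the correct outputs for $\mathcal F_0$ and $\mathcal F_y$ differ.

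The query $x\ge t$ distinguishes the two systems only if $t\le y$ and $t\notin\mathcal F_0$. By (T2), this forces $t=y$. Returning a composition with each positive answer need not reveal more: both sets are closed downward, so the composition with valuation exactly $t$ can be returned.

Suppose that on $\mathcal F_0$ the algorithm asks the query $x\ge y$ with probability $\pi_y$. With probability at least $2/3-\pi_y$, it gives the correct output for $\mathcal F_0$ without asking this query. With the same random choices, it errs on $\mathcal F_y$. Hence $\pi_y\ge1/3$. Summing over targets gives at least $2^s/3$ expected queries on $\mathcal F_0$.

Now apply Proposition 5. If $\lambda=e$ is finite, we obtain instances with $m\le2e\ell$ and $N\le e2^\ell$ that need $2^{e(\ell-1)}/3$ queries. For large $\ell$, this exceeds $\ell^{O(1)}N^{e-\varepsilon}$. If $\lambda=\infty$, we obtain instances with $m\le2\ell$ and $N\le\ell$ that need $2^\ell/3$ queries. □

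### 5.4 Explicitly Given Systems

A *workflow system* is a list of workflows. Each workflow is a list of tasks, and each task has a set of candidate components. A feasible composition chooses a workflow and one candidate for each of its tasks. Under worst-case aggregation, queries take polynomial time, as in Section 1.1. So Theorem 1(1) applies with an additional factor polynomial in the input length $L$.

The Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is an $r$ such that $r$-SAT on $s$ variables cannot be solved in time $O(2^{(1-\delta)s})$ (Impagliazzo & Paturi, 2001).

**Theorem 5** (Explicit Lower Bounds). *Let $\mathcal P$ be hereditary with ladder number $\lambda$. Consider deterministic algorithms for workflow systems over $\mathcal P$ with worst-case aggregation and $n\le4$.*

1. *If $1\le\lambda<\infty$ and $0<\varepsilon\le1$, listing $\Psi$ in time $L^{O(1)}N^{\lambda-\varepsilon}$ would refute SETH.*
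2. *If $\lambda=\infty$, listing $\Psi$ in time $(LN)^{O(1)}$ would imply $\mathrm P=\mathrm{NP}$.*

*Proof.* Each trap in Proposition 6 is the set of valuations of a small workflow system. For an antichain, use one workflow per pair, forcing both of its components. For ladders, use one workflow per ladder, with a task $\{W_{u_i},W_{v_i}\}$ for each rung.

Take a CNF formula with $s$ variables. Pad it by fewer than $\lambda$ variables if $\lambda$ is finite, so that Propositions 5 and 6 supply an $s$-trap $\mathcal Y$. Identify the bits of the $j$th pair with the two literals of the $j$th variable. Add one more workflow. It has a task for each variable, offering the components of its two literals, and a task for each clause, offering the components of the literals in that clause.

Every valuation of the new workflow is coordinatewise at most some target. It equals a target exactly when no two opposite literals were chosen. Hence a target is feasible exactly when the formula is satisfiable.

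If the formula is unsatisfiable, (T2) gives $\Psi\subseteq\mathcal Y$. If it is satisfiable, some $x\in\Psi$ has $x\succeq_d y$ for a target $y$, and (T1) gives $x\notin\mathcal Y$.

Run the supposed algorithm for the time it is allowed when $N=|\mathcal Y|$. Declare the formula unsatisfiable exactly when it halts in that time and outputs only members of $\mathcal Y$. In case 1, $|\mathcal Y|=O(2^{s/\lambda})$, so this decides CNF-SAT in time $L^{O(1)}2^{(1-\varepsilon/\lambda)s}$. In case 2, $|\mathcal Y|=s$, so the time is polynomial. □

### 5.5 Aggregation by Summation

When attribute values are summed, the queries themselves can be hard to answer. The boundary for explicit systems then moves to $\lambda=0$.

**Theorem 6** (Summation). *Let $\mathcal P$ be a hereditary class in which all attributes are total. Consider workflow systems whose component values are signed integers written in unary, aggregated by summing over tasks. If $\lambda(\mathcal P)=0$, then $\Psi$ is computable in polynomial time. Otherwise it cannot be listed in time $(LN)^{O(1)}$ unless $\mathrm P=\mathrm{NP}$.*

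*Proof.* If $\lambda=0$, Proposition 2(d) gives a set $Z$ of bounded size whose complement is a chain. Process the tasks of each workflow in order. For each of the polynomially many vectors of partial sums on $Z$, keep only the lexicographically best partial sums on the chain. Addition preserves lexicographic order, so every feasible valuation equals or is dominated by a retained one. Filtering the retained valuations gives $\Psi$.

If $\lambda\ge1$, Proposition 5 and heredity give a ladder or an antichain with pairs $(u_i,v_i)$ for $i=1,\dots,\ell$. In either case, attributes more important than $u_i$ or $v_i$ lie in earlier pairs.

Take an instance of the NP-complete Exact Cover problem, with $q\ge2$ subsets of $\{1,\dots,\ell\}$. Build a workflow with one task per subset. One candidate is the zero vector. The other has $(1,-1)$ on the pairs indexed by the subset and zeros elsewhere. Every valuation has the form $(c_i,-c_i)$ on pair $i$, with $0\le c_i\le q$. The vector $y$ with all $c_i=1$ is attained exactly when an exact cover exists.

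For each $i$, add two single-component workflows. Both agree with $y$ before pair $i$ and have $(q,q)$ after it. On pair $i$, one has $(0,q)$ and the other has $(q,-2)$. None of these $2\ell$ vectors equals or dominates $y$, because $y$ wins at a leading difference in pair $i$. Every valuation of the first workflow other than $y$ is coordinatewise at most one of them: consider the first $i$ with $c_i\ne1$.

Thus $\Psi$ is contained in these $2\ell$ vectors exactly when there is no exact cover. The timed simulation from Theorem 5 completes the proof. □

## 6. Summary and Discussion

### 6.1 Summary

Table 2 collects the results. Width decides whether an output-polynomial algorithm exists in the query model, and the ladder number gives its optimal exponent.

| Ladder number | Listing with threshold queries | Workflow systems with unary sums |
|---|---|---|
| $0$ | polynomial time | polynomial time |
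| $1$ | polynomial delay | hard |
| $2\le\lambda<\infty$ | optimal exponent $\lambda$ | hard |
| $\infty$ | not output-polynomial | hard |

Table 2: Results for hereditary classes. "Hard" means not output-polynomial unless $\mathrm P=\mathrm{NP}$.

Santhanam et al. excluded two independent two-element chains in order to make dominance transitive. A larger version of the same pattern governs efficiency. For hereditary classes of bounded width, the only obstruction to polynomial delay is a pair of independent ladders of unbounded length.

### 6.2 Discussion

*Polynomial factors.* Algorithm 3 attains the optimal exponent of $N$, but the polynomial factor that comes from trying all plans has large degree. We do not claim that it is practical or that this degree is optimal. Algorithm 1 is much simpler. For Boolean attributes it needs $O(2^wm^2)$ queries per output.

*Space.* Algorithm 3 stores its outputs. We leave open whether polynomial delay and polynomial space can be achieved together for every class with $\lambda=1$.

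*Scope.* The upper bounds do not need heredity, but the lower bounds use it. We have not treated conditional preferences.

### 6.3 Related Work

#### 6.3.1 Pareto Fronts

Dächert and Klamroth (2015) proved that linearly many solver calls suffice for three objectives. The bound $O(N^{\lfloor d/2\rfloor})$ of Klamroth et al. (2015) builds on counts of maximal empty orthants (Kaplan, Rubin, Sharir, & Verbin, 2008). Ehlers (2015) expresses the number of feasibility calls in terms of the front and the extremal infeasible points, and shows that each such point must be queried. Section 5.3 uses the same principle.

The known valuations selected in the proof of Theorem 3 are analogous to the points that define a local upper bound in that literature. Corollary 1 recovers the Pareto exponent, with an extra polynomial factor, and replaces the number of objectives by the width. As Table 1 shows, Theorem 1 can give a much smaller exponent still.

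#### 6.3.2 Partially Ordered Priorities

Dominance relations of this kind appear in satisfiability with preferences (Di Rosa, Giunchiglia, & Maratea, 2010), prioritized skyline queries (Meneghetti, Mindolin, Ciaccia, & Chomicki, 2015), and preferred database repairs (Kimelfeld, Livshits, & Peterfreund, 2020). The satisfiability methods add formulas that block dominated solutions, which need not preserve the tractability of the feasibility problem. Skyline algorithms read an explicit table of alternatives. The enumeration results for repairs use conflict graphs or hypergraphs. Our algorithms need only threshold queries.

#### 6.3.3 Enumeration Complexity

Backtracking with an extension test and closing a set under an operation are both standard enumeration methods (see Capelli & Strozecki, 2019). The new ingredients here are the viability test and the generation theorem. Capelli and Strozecki also separate the levels of incremental polynomial time under the Exponential Time Hypothesis. Under SETH, Theorems 4 and 5 place a preference problem at each positive integer level.

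The timed simulation and the antichain case of Theorem 5 follow Lawler, Lenstra, and Rinnooy Kan (1980). The device in Theorem 6, dominating every vector except one target, is in the spirit of the hardness proof for biobjective shortest paths by Bökler, Ehrgott, Morris, and Mutzel (2017).

## Appendix A. Proofs of the Results in Section 4

**Proof of Theorem 2.** We show that a prefix is viable exactly when it extends to a member of $\Psi$.

If $y\in\Psi$, its restriction to $U_i$ satisfies (V1). It satisfies (V2) by Proposition 1(c).

Conversely, let $p$ satisfy (V1) and (V2). By (V2), every feasible valuation that is at least $p$ on $U_i$ equals $p$ on $1,\dots,i$. Take such a valuation $z$, and take $y\in\Psi$ with $y\succeq_d z$. If $y=z$, we are done.

Otherwise, let $j$ be a witness for $y\succ_d z$. If $j\le i$, then $y\ge z\ge p$ on $U_j$ and $y_j>p_j$, contrary to (V2). So $j>i$, and $y\ge z\ge p$ on $U_i\subseteq U_j$. Hence $y$ equals $p$ on $1,\dots,i$.

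For the cost, observe that $U_i\setminus\{1,\dots,i-1\}$ is an antichain containing $i$. Indeed, if $j$ and $k$ belong to it, then $k\in U_i\subseteq U_j$, so $j\rhd k$ fails. A prefix therefore has at most $n^{w-1}$ extensions to $U_i$. Each is tested with $O(mn)$ queries, using one query for each value strictly above $p_j$ in (V2).

Every recursive call leads to an output. So $O(mn)$ prefixes are tested between outputs, and also before the first output and after the last. This gives $O(m^2n^{w+1})$ queries. Only the current branch and the current extension need to be stored. □

**Proof of Proposition 4.** (a) The second assertion is the maximality of the value chosen in round $j$. After the last round, some $x\in\Phi$ has $x\ge z$. Applying the second assertion to the first attribute where they might differ shows that $x=z$.

(b) Let $H$ be an antichain, possibly empty, and choose values $d_v>z_v$ for $v\in H$. Form the query that requires $x_v\ge d_v$ for $v\in H$, and $x_v\ge z_v$ for every $v$ that is not at or below an element of $H$.

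Every $x$ satisfying this query has $x\succeq_d z$. Conversely, if $x\succeq_d z$, then $x$ satisfies the query in which $H$ is the set of leading differences and $d_v=x_v$. So $\Phi=\{x\in\mathcal F:x\succeq_d z\}$ is described by at most $(mn+1)^w$ queries. It contains $z$, so Lex applies.

Let $\hat z\in\Phi$ be the result. If a feasible $x$ had $x\succ_d\hat z$, then $x\in\Phi$ by transitivity. Their first difference in the linear extension is a leading difference, so $x$ would be better there. This contradicts (a). □

**Proof of Theorem 3.** Suppose that every valuation reported by any plan on any tuple in $\mathcal Y^e$ lies in $\mathcal Y$. Fix $y\in\Psi\setminus\mathcal Y$. We construct a plan that leads to a contradiction.

*Step 1: a minimal upper set.* No $x\in\mathcal Y$ has $x\succeq_d y$. Choose an inclusion-minimal upper set $J$ such that no $x\in\mathcal Y$ has $x\succeq_J y$. Since $\mathcal Y\ne\emptyset$, the set $J$ is nonempty.

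Whenever an execution on a tuple in $\mathcal Y^e$ computes $z$ in line 2(c) or line 3, it reports $\mathrm{Lift}(z)$. This valuation lies in $\mathcal Y$ and satisfies $\mathrm{Lift}(z)\succeq_d z$. By transitivity,
$$z\not\succeq_J y\quad\text{for every such }z. \tag{2}$$

*Step 2: one known valuation for each minimal attribute.* Let $S$ be the set of minimal elements of $J$. For $a\in S$, the set $J\setminus\{a\}$ is an upper set. So there is $x^a\in\mathcal Y$ with $x^a\succeq_{J\setminus\{a\}}y$.

By Proposition 1(a), $x^a$ is better than $y$ at each of their leading differences in $J\setminus\{a\}$. Call this set of leading differences $H_a$. It is an antichain, so $|H_a|\le w$. Since $x^a\not\succeq_J y$, the attribute $a$ is also a leading difference. Define
$$A_a=\{v\in J:x^a=y\text{ on }{\uparrow}v\},$$
and let $\tau_a$ be the restriction of $x^a$ to $H_a$. Two facts follow.

- **(F1)** $A_a$ is an upper set containing ${\uparrow}a\setminus\{a\}$, and $x^a=y$ on $A_a$.
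- **(F2)** If $v\in J\setminus(A_a\cup\{a\})$, then some $p\in H_a$ has $p\unrhd v$, and $x^a_p>y_p$.

For (F2), there is a difference at or above $v$, and hence a leading difference $p\unrhd v$. We cannot have $p=a$, because $a$ is minimal in $J$ and $v\ne a$.

*Step 3: the plan.* Apply Proposition 3 to the upper sets $B_a=A_a\cup\{a\}$, obtaining $a_1,\dots,a_r$ and $Z$. Let $\sigma$ be the restriction of $y$ to $Z$. For $j\le\min(e,r)$, copy from $x^{a_j}$ on $A_{a_j}$. If $r<e$, pad with empty sets and arbitrary members of $\mathcal Y$. The steps are
$$(A_{a_j},\tau_{a_j}),\qquad j=e+1,\dots,r.$$
This is a plan in the sense of Definition 6.

*Step 4: the execution reconstructs $y$ on $J$.* We claim that before the step with index $j$, the assignment $\eta$ agrees with $y$ and has domain
$$Z\cup A_{a_1}\cup\dots\cup A_{a_{j-1}}.$$
By (F1), line 1 establishes this for the first step.

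Consider the step for $a=a_j$. Since $S\subseteq Z$, the set $K$ in line 2(a) is the set $K_j$ of Proposition 3. So it is a chain of total attributes, all more important than $a$. The feasible valuation $x^a$ satisfies the query in line 2(b). Hence line 2(c) computes some $z$.

Suppose $z\ne y$ on $K$, and let $c$ be the most important attribute of $K$ at which they differ. We have $x^a=y$ on $K$, and Lex treats $K$ first, in order of importance. Proposition 4(a) therefore rules out $y_c>z_c$. As $c$ is total, $z_c>y_c$.

We show that $z\succeq_J y$. Let $v\in J$ satisfy $z_v\not\ge y_v$.

- If $v\in A_a$, then $v\in K$, because the query forces $z\ge y$ on $A_a\setminus K$. By the choice of $c$, we have $c\rhd v$.
- If $v=a$, then $c\rhd v$, because $c\in K$.
- Otherwise, (F2) gives $p\in H_a$ with $p\unrhd v$. The query forces $z_p\ge x^a_p>y_p$. Thus $p\ne v$, and $p\rhd v$.

In each case a more important attribute favors $z$. So $z\succeq_J y$, contrary to (2). It follows that $z=y$ on $K$, and the claim is preserved.

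*Step 5: the contradiction.* When line 3 is reached, $\eta$ is the restriction of $y$ to $J$, by item 2 of Proposition 3. This also holds when $r\le e$ and there are no steps. Since $y$ is feasible, the final query has answer yes. The resulting $z$ satisfies $z\ge y$ on $J$, and hence $z\succeq_J y$. This contradicts (2). □

**Proof of Theorem 4.** Every entry of the list lies in $\Psi$ by Proposition 4(b), and no entry is repeated. So the algorithm terminates. At termination, every plan has been executed on every $e$-tuple of entries, and every reported valuation is in the list. By Theorem 3, the list is all of $\Psi$.

There are at most $(m+1)^w$ upper sets, and at most $(mn+1)^j$ assignments to at most $j$ attributes. Hence there are $(mn)^{O(w(w+e+\ell))}$ plans, and they can be enumerated within that bound. Each execution takes time $(mn)^{O(w)}$. Round $k$ uses at most $ek^{e-1}$ tuples. If the list is also stored in a trie, each membership test takes time polynomial in $mn$. These estimates give the stated delay. □

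**Proof of Corollary 1.** Replace $\mathcal F$ by its coordinatewise downward closure in the nonnegative integers. This does not change $\Psi$. Then replace each attribute by the chain of its $b$ binary digits, most significant first, with each digit inheriting the attribute's relations to the others.

The new order has $mb$ total attributes and width $w$. Its leading differences are the highest differing digits of the old leading differences, so dominance is unchanged.

A query on digits demands ones at certain positions. Let $t_v$ be the integer whose ones are exactly the demanded positions of attribute $v$. The query is satisfiable in the downward closure exactly when some original feasible $x$ has $x_v\ge t_v$ for all $v$. So it costs one original query.

By Proposition 2(a), Theorem 4 applies with $\ell=1$ and $e=\max(1,\lfloor w/2\rfloor)$. □
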